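# Minimizing the Edge-Preserving Functional with Potential $|t|^\alpha$, for Fixed $1<\alpha<2$, in Nearly Linear Time on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-phase schemes for impulse noise restore the corrupted pixels by minimizing a sum of terms $|x_u-x_v|^\alpha$ over neighboring pixels. We study this problem, without the $\ell_1$ data-fitting term, on an arbitrary connected graph with $m$ edges. For every fixed $\alpha\in(1,2)$, we give a randomized algorithm that finds the minimizer to accuracy $\varepsilon$ in $O(m\log^c(2m/\varepsilon))$ real-number operations, where $c$ depends only on $\alpha$. By duality, the same bound holds for undirected flows of minimum $q$-norm, for every fixed $q>2$. To our knowledge, the best earlier bound on general graphs was $m^{1+o(1)}$. The algorithm is a nonlinear multilevel method whose coarse functionals are assembled from linear Schur complements.

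## 1 Introduction

A two-phase scheme for impulse noise first marks the pixels that appear to be corrupted. It then recomputes them by minimizing an edge-preserving functional. A standard potential is $|t|^\alpha$ with $1<\alpha<2$, whose second derivative is infinite at zero. Chan, Ho and Nikolova [6] minimized the functional one pixel at a time. They started the scalar Newton iteration at an offset from the singular point, obtained by raising the residual to the power $1/(\alpha-1)$. In their experiments each pixel needs at most nine Newton steps, but the image needs between 117 and 1208 sweeps. Later work removed the data-fitting term, which is not needed once the clean pixels are fixed [4], and introduced multilevel methods [5]. Behind all of this is the question of whether the problem can be solved about as cheaply as the linear case $\alpha=2$.

For $\alpha=2$ the cost is *nearly linear* on every graph, that is, the number $m$ of edges times a power of a logarithm [19]. For $\alpha<2$, single-vertex relaxation needs a number of updates that is a higher power of the size [3]. Iterative refinement needs about $m^{(2-\alpha)/(2+\alpha)}$ linear systems of full size [2]. The graph methods of [14, 1] are aimed at large exponents. The best general bound that we know is $m^{1+o(1)}$, from the convex flow algorithm of [7, §10], and its factor $m^{o(1)}$ exceeds every power of $\log m$. Nearly linear bounds are known for planar flows with linear costs [10], and for quadratic edge terms with nonlinearities at the vertices [8]. For the graph $p$-Laplacian, nearly linear cost has recently been observed in experiments [15].

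In this paper we prove a nearly linear worst-case bound for every graph and every fixed $\alpha\in(1,2)$ (Theorem 10). Thus volumes and nonlocal neighborhoods are covered as well as images. The power of the logarithm grows as $\alpha\to1$, and the $\ell_1$ data-fitting term of [6] is not covered.

The method keeps roughly one vertex in $K$, where $K$ is polylogarithmic. We freeze the second derivatives at each dyadic scale, eliminate the other vertices linearly, and combine the results into one nonlinear coarse functional. The main estimate is that this functional controls the true energy. It can overestimate the energy, but we correct this in $K^{2-\alpha}$ rounds by converting accumulated flux into offsets from the singularity, much as [6] does for one pixel. The coarse problems are about $K$ times smaller and $2-\alpha<1$, so the work decreases geometrically from level to level.

Several ingredients come from earlier work:

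- iterative refinement, from [2];
- random coarse vertices and the random-walk view of Schur complements, from [11];
- weights at several scales, used for edge sparsification in [13];
- the Gaussian embedding of Schoenberg [17];
- the reweighting and averaging of flows [9], and the repeated routing of residual demands [18].

In §2 we state the problem and collect the tools. The algorithm is derived in §3, its cost is bounded in §4, and §5 concludes.

## 2 Review of the Minimization Problem

Consider a connected graph with $n$ vertices and $m$ edges, where parallel edges are allowed. Values in $[0,1]$ are prescribed on a nonempty set of vertices, the clean pixels. The restored image $\hat x$ takes these values and minimizes

$$\sum_{e=(u,v)} w_e|x_v-x_u|^{\alpha_e},\qquad 1\le w_e\le W,\quad \alpha\le\alpha_e\le2. \tag{1}$$

The regularization term of [6] is the case of a square grid with $w_e=1$ and $\alpha_e=\alpha$. A data-fitting term with exponent in $[\alpha,2]$ is an edge to an extra clean vertex.

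We fix $\alpha\in(1,2)$ and put $q=\alpha/(\alpha-1)$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$. Each edge $e=(u,v)$ is oriented, $\nabla_ex=x_v-x_u$, and $\operatorname{div}=\nabla^T$. A *demand* is a vertex vector with sum zero. We write $\operatorname{clip}(t,s)$ for the projection of $t$ onto $[-s,s]$.

### 2.1 Admissible potentials

Let $s_j=2^js_0$ for $0\le j\le J$, where $s_0>0$ and $J\ge1$. We call $\varphi$ *admissible* if $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=k(|t|)$, where

$$k(s)=c\cdot\operatorname{median}(s',s,s'')^{\beta-2}\in[1,U],\qquad \alpha\le\beta\le2,\quad s_0\le s'\le s''\le s_J .$$

The potential $\varphi^S$ with *offset* $S\ge0$ has second derivative $k(\max\{|t|,S\})$, and is again admissible. Let $\rho$ be the convex conjugate of $\varphi$.

Given an admissible $\varphi_e$ on each edge, write $F(x)=\sum_e\varphi_e(\nabla_ex)$ and $\rho(f)=\sum_e\rho_e(f_e)$. For a demand $b$, put

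$$\operatorname{val}(x)=\langle b,x\rangle-F(x),\qquad F^*(b)=\max_x\operatorname{val}(x)=\min_{\operatorname{div}f=b}\rho(f).$$

The optimal flow is $\varphi'(\nabla x)$ at the optimal $x$. We use the following facts.

**F1.** For $\lambda\ge1$ we have $\lambda^{\alpha-2}k(s)\le k(\lambda s)\le k(s)$. Integrating and conjugating gives

$$\lambda^\alpha\varphi(t)\le\varphi(\lambda t)\le\lambda^2\varphi(t),\qquad \lambda^2\rho(f)\le\rho(\lambda f)\le\lambda^q\rho(f).$$

For $f=\varphi'(t)$ it follows that $\varphi(t)\asymp k(|t|)t^2\asymp tf\asymp\rho(f)\asymp\rho''(f)f^2$. On $[0,\infty)$ the function $\rho''$ is nondecreasing, and $\rho''(\lambda f)\lesssim\lambda^{q-2}\rho''(f)$.

**F2.** Let $D(g;t)=\varphi(g+t)-\varphi(g)-\varphi'(g)t$. Then

$$D(g;t)\asymp k(|g|+|t|)t^2\asymp\varphi^{|g|}(t).$$

Indeed, let $R=|g|+|t|$. For $\tau$ between $g$ and $g+t$ we have $k(R)\le k(|\tau|)\le k(R)(R/|\tau|)^{2-\alpha}$, and the last factor has mean $O(1)$ on this segment. In particular, $D(g;t)\lesssim\varphi(t)\lesssim\varphi(g)+D(g;t)$.

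**F3.** Put $\kappa_j=k(s_j)$. Then $\kappa_{j+1}\le\kappa_j\le2^{2-\alpha}\kappa_{j+1}$ and $\kappa_J\le k\le\kappa_0$. Since $\varphi(s_j)\asymp\rho(\kappa_js_j)\asymp\kappa_js_j^2$, F1 gives:

- $\varphi(t)\lesssim\kappa_j(t^2+s_j|t|)$ for all $t$, and $\varphi(t)\gtrsim\kappa_js_j|t|$ if $|t|\ge s_j$;
- $\rho(f)\lesssim f^2/\kappa_j$ if $|f|\le\kappa_js_j$ or $j=J$;
- $\rho(f)\gtrsim f^2/\kappa_j$ if $|f|\ge\kappa_js_j$ or $j=0$.

**F4.** Suppose $\langle b,w\rangle\ge\Gamma>0$ and $F(w)\le M\Gamma$ with $M\ge1$. Then $\operatorname{val}(\eta w)\ge\eta\Gamma/2$ for $\eta=(2M)^{-1/(\alpha-1)}$. Also, if $x$ maximizes $\operatorname{val}$ over a subspace, then $\operatorname{val}(x)\asymp F(x)$. Both statements follow from F1.

Throughout, $L$ is a sufficiently large number with $J\le L$ and $2mU\le e^L$, and $K\ge L^2$ is an even integer. We write $A\preceq B$ if $A\le L^{O(1)}B$. **The hidden exponent never depends on $K$.**

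### 2.2 Electrical networks

For the standard facts below, see [16, Chapters 2 and 4]. Let $\kappa$ be a vector of edge conductances, and put $\|t\|_p^p=\sum_e\kappa_e|t_e|^p$ for $p=1,2$. Let $\mathcal C$ be a nonempty set of vertices. Let $X_v$ be the first point of $\mathcal C$ on the random walk from $v$. The harmonic extension of a function $g$ on $\mathcal C$ is $Hg(v)=\mathbb E\,g(X_v)$.

Start a walk at each $a\in\mathcal C$, with mass equal to the weighted degree of $a$, and stop it at its first return to $\mathcal C$. This defines a measure $\nu$ on *excursions* $\gamma$, which is invariant under reversal. Let $g_-$ and $g_+$ be the values of $g$ at the start and the end of $\gamma$, and put $\Delta g=g_+-g_-$. Let $\operatorname{LE}(\gamma)$ be the loop erasure of $\gamma$, taken to be empty if the endpoints agree, and let $\ell(\gamma)$ be its length.

**N1.** The function $Hg$ has the least energy among extensions of $g$, and $\|\nabla Hg\|_2^2=\frac12\int|\Delta g|^2d\nu$. This also holds for $g$ with values in a Hilbert space. For $a\in\mathcal C$,

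$$\sum_{u\sim a}\kappa_{au}(Hg(u)-g(a))=\int_{\gamma\text{ starts at }a}\Delta g\,d\nu .$$

**N2.** If $Z\cap\mathcal C=\emptyset$, then $\nu(\gamma\text{ meets }Z)$ is the minimum of $\|\nabla h\|_2^2$ over functions with $h=0$ on $\mathcal C$ and $h\ge1$ on $Z$.

**N3.** The unit current between $v$ and $\mathcal C$ is, up to sign, the expected net number of crossings of each edge by the walk from $v$. Likewise $2\kappa_e\nabla_eHg$ is the $\nu$-integral of $\Delta g$ times the net number of crossings of $e$. Erased loops contribute nothing, because reversing them preserves the measure. Hence

$$\kappa_e|\nabla_eHg|\le\int|\Delta g|\,\mathbf 1\{e\in\operatorname{LE}(\gamma)\}\,d\nu .$$

We also use two published algorithms. For conductances in $[1,U]$, each takes $mL^{O(1)}$ operations and fails with probability at most $e^{-L}$.

**S1** [19]. A Laplacian system, with or without Dirichlet conditions, can be solved to relative error $e^{-O(L)}$ in the energy norm, for any fixed constant in the exponent.

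**S2** [12]. One can compute a weighted graph on $\mathcal C$, with $O(|\mathcal C|L)$ edges, whose Dirichlet energy is within a factor 2 of $\|\nabla Hg\|_2^2$ for every $g$.

The weights in S2 are $O(mU)$. Since $\|\nabla Hg\|_2^2\ge(\max g-\min g)^2/n$, we may delete the edges of weight less than $1/(4n^3)$, at the cost of replacing 2 by 4.

## 3 Algorithm for Solving (1)

In this section we treat linear systems and coarse problems as solved exactly. Their errors, and the probabilities of failure, are dealt with in §4. The subscript $j$ in $H_j$, $\nu_j$ and $\|\cdot\|_{p,j}$ refers to the conductances $\kappa_j=(k_e(s_j))_e$.

### 3.1 The coarse vertices

If $n\le K/2$, let $\mathcal C$ be a single vertex. Otherwise let $\mathcal C$ contain one fixed vertex, and each other vertex independently with probability $20L/K$.

**Lemma 1.** *With probability $1-O(e^{-L})$ the following hold. Either $|\mathcal C|=1$ or $|\mathcal C|\lesssim nL/K$. For every $j$, the loop-erased $\kappa_j$-walk from any vertex to $\mathcal C$ has mean length at most $K$, and $\nu_j(\ell>K)\le e^{-6L}$.*

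*Proof.* The case $n\le K/2$ is trivial. Otherwise Chernoff's bound controls $|\mathcal C|$. The first $K/2$ distinct vertices of a given infinite walk all miss $\mathcal C$ with probability at most $e^{-10L}$. Apply Fubini's theorem, Markov's inequality, and a union bound over the at most $e^{2L}$ pairs $(v,j)$. We find that, outside an event of probability $e^{-L}$, every such walk has probability at most $e^{-7L}$ of visiting $K/2$ distinct vertices before $\mathcal C$. The claims follow, because a loop-erased path has length at most $n\le e^L$ and $\nu_j$ has mass at most $e^L$. $\square$

We assume these properties from now on.

### 3.2 Problems with fixed coarse values

Let $F_0^*(b)$ be the maximum of $\operatorname{val}$ over functions that vanish on $\mathcal C$.

**Lemma 2.** *With $O(L)$ linear systems we can find $w$, vanishing on $\mathcal C$, such that $\operatorname{val}(w)\ge K^{-O(1)}F_0^*(b)$.*

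*Proof.* For an edge vector $t$, let $P_jt$ be the function $z$ that vanishes on $\mathcal C$ and minimizes $\|t-\nabla z\|_{2,j}$. Its value at $v$ is the inner product of $t$ with the unit current between $v$ and $\mathcal C$. By N3 and Lemma 1, $\nabla P_j$ has norm at most $2K$ in the maximum norm. It is an orthogonal projection for $\|\cdot\|_{2,j}$, so by duality it also has norm at most $2K$ for $\|\cdot\|_{1,j}$.

Let $x$ attain $F_0^*(b)$, and put $t=\nabla x$ and $t_j=\operatorname{clip}(t,s_j)$. Define $z_{-1}=0$, $z_j=P_jt_j$ for $0\le j<J$, and $z_J=x$. Then $x=\sum_jx_j$, where $x_j=z_j-z_{j-1}$. We claim that

$$s_j\|\nabla x_j\|_{1,j}\lesssim KF(x)\quad(j\ge1),\qquad \|\nabla x_j\|_{2,j}^2\lesssim K^2F(x)\quad(j\ge0). \tag{2}$$

For $j<J$ we have $x-z_j=P_j(t-t_j)$, and $s_j\|t-t_j\|_{1,j}\lesssim F(x)$ by F3. This gives the first bound. For $0<j<J$, the second bound follows from the first and from $\|\nabla x_j\|_\infty\lesssim Ks_j$. For $j=0$ and $j=J$, it follows from $\|t_0\|_{2,0}^2+\|t\|_{2,J}^2\lesssim F(x)$, since orthogonal projections are contractions.

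We now construct $w$. Let $h_j$ vanish on $\mathcal C$ and solve $\operatorname{div}(\kappa_j\nabla h_j)=b$ off $\mathcal C$. Put $\theta_0=0$ and $\theta_j=s_j/K^2$ for $j\ge1$. Let

$$\tau_j=\nabla h_j-\operatorname{clip}(\nabla h_j,\theta_j),\qquad w_j=P_j\tau_j .$$

Then

$$Q_j:=\langle b,w_j\rangle=\langle\kappa_j\nabla h_j,\tau_j\rangle=\|\tau_j\|_{2,j}^2+\theta_j\|\tau_j\|_{1,j}.$$

By F3, $F(w_j)\lesssim K^3Q_j$, where for $j=0$ we use $k\le\kappa_0$. By (2),

$$F(x)\le\langle b,x\rangle\le\sum_j\Big(\theta_j\|\nabla x_j\|_{1,j}+\sqrt{Q_j}\,\|\nabla x_j\|_{2,j}\Big)\lesssim\frac LKF(x)+LK\sqrt{F(x)\max_jQ_j}.$$

Hence $\max_jQ_j\gtrsim K^{-4}F(x)$. Apply F4 to the corresponding $w_j$. $\square$

**Lemma 3.** *With $K^{O(1)}$ linear systems we can do each of the following.*

*(i) Given $y$ on $\mathcal C$, find an extension whose energy $F$ is at most twice the least possible.*

*(ii) Given $b$, find $x^0$ with $\operatorname{val}(x^0)\ge F_0^*(b)/2$, and a flow $f^0$ with $\operatorname{div}f^0=b$ off $\mathcal C$ and $\rho(f^0)\preceq F_0^*(b)$.*

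*Proof.* Consider maximizing $\operatorname{val}$ with prescribed values on $\mathcal C$. Let $x^*$ be the optimum and $x$ the current iterate. Put $\Gamma=\operatorname{val}(x^*)-\operatorname{val}(x)$ and $b'=b-\operatorname{div}\varphi'(\nabla x)$.

Since $D(g;t)\lesssim\varphi(t)$, there is a constant $c>0$ such that the step $cw$ gains at least $c(\langle b',w\rangle-F(w))$, for every $w$. Thus $F_0^*(b')\lesssim\Gamma$, and Lemma 2 provides a step that gains $K^{-O(1)}F_0^*(b')$.

By concavity, $\langle b',x^*-x\rangle\ge\Gamma$. Also $\Gamma=\sum_eD_e(\nabla_ex^*;\nabla_e(x-x^*))$, so F2 gives $F(x^*-x)\lesssim F(x^*)+\Gamma$. Fix a small constant $\delta>0$. As long as $\Gamma\ge\delta F(x^*)$, F4 gives $F_0^*(b')\gtrsim\Gamma$. Each step then multiplies $\Gamma$ by at most $1-K^{-O(1)}$.

For (i), take $b=0$ and start from any extension with values between $\min y$ and $\max y$. Initially $\Gamma\le e^{O(L)}F(x^*)$, so $K^{O(1)}$ steps suffice.

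For (ii), start from zero. After $K^{O(1)}$ steps the iterate can serve as $x^0$. Its flux $\varphi'(\nabla x^0)$ has cost $\rho\lesssim F_0^*(b)$, and the residual satisfies $F_0^*(b')\le F_0^*(b)/2$. Repeat this $O(L)$ times on the successive residuals, and add the fluxes. Send the last residual $b''$ to $\mathcal C$ along a spanning tree, at cost $e^{O(L)}F_0^*(b'')\le F_0^*(b)$. By convexity and F1, a sum of $M$ flows costs at most $M^q$ times the largest of their costs. $\square$

### 3.3 The coarse functional

Put $\sigma_j=Ks_j$ for $j<J$, and $\sigma_J=\infty$. For a function $y$ on $\mathcal C$, define

$$\mathcal E_j(y)=\int\min\{|\Delta y|,\sigma_j\}^2\,d\nu_j,\qquad \mathcal E(y)=\max_j\mathcal E_j(y).$$

Let $\xi$ be a standard Gaussian variable. Regard $\Phi_\sigma(t)=\sigma e^{i\xi t/\sigma}$ as a vector of norm $\sigma$ in $L^2$. Then

$$\|\Phi_\sigma(s)-\Phi_\sigma(t)\|^2=2\sigma^2\big(1-e^{-(s-t)^2/(2\sigma^2)}\big)\asymp\min\{|s-t|,\sigma\}^2. \tag{3}$$

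By N1, $\int\min\{|\Delta y|,\sigma\}^2d\nu$ is therefore comparable to the least Dirichlet energy of an extension of $\Phi_\sigma(y)$. That energy is monotone and homogeneous in the conductances. Comparing $\kappa_j$ with $\kappa_{\min\{j+l,J\}}$, we get

$$\int\min\{|\Delta y|,2^l\sigma_j\}^2d\nu_j\lesssim2^{l(2-\alpha)}\mathcal E(y),\qquad l\ge0, \tag{4}$$

and also $\int|\Delta y|^2d\nu_j\le2^{(J-j)(2-\alpha)}\mathcal E(y)$. Multiply (4) by $2^{-l}$ and sum over $l$. Since $\alpha>1$, this gives

$$\int\min\{|\Delta y|^2,\sigma_j|\Delta y|\}\,d\nu_j\lesssim\mathcal E(y). \tag{5}$$

Finally, since $\kappa_J\ge1$ and the graph is connected,

$$(\max y-\min y)^2\le n\,\mathcal E(y). \tag{6}$$

We next build a sparse convex substitute for $\mathcal E$. Apply S2 to each $\kappa_j$. Give an edge of weight $\tilde\kappa$ in the $j$th output graph the potential with

$$k(s)=\tilde\kappa\,\big(\operatorname{median}(Ks_j,s,Ks_J)/(Ks_j)\big)^{\alpha-2}.$$

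Let $G(y)$ be the sum of these potentials over all $J+1$ graphs. Such a potential is comparable to

$$\tilde\kappa\sum_{l=j}^J2^{-(l-j)(2-\alpha)}\min\{|t|,\sigma_l\}^2 .$$

By (3), S2 preserves each truncated energy up to a constant factor. Hence (4) and the bound after it give

$$\mathcal E(y)\lesssim G(y)\lesssim L^2\,\mathcal E(y). \tag{7}$$

The functional $G$ has $O(mL^3/K)$ edges. After multiplication by a constant, it is admissible with scales $Ks_0,\dots,Ks_J$, and with $O(m^42^JU)$ in place of $U$.

Our aim is to show that $\mathcal E$ controls the true energy. The difficulty is that different edges work at different scales, so no single harmonic extension is appropriate. The next lemma lets us pass from one scale to the next.

Fix $j<J$ and put $\sigma=\sigma_j$. Split the identity function as $t=\psi(t)+\bar\psi(t)$, where

$$\psi(t)=te^{-t^2/(2\sigma^2)}=\sigma\,\mathbb E[\xi\sin(\xi t/\sigma)]. \tag{8}$$

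Both parts are odd, and $|\bar\psi'(t)|\lesssim\min\{1,t^2/\sigma^2\}$.

**Lemma 4.** *Let $\kappa,\kappa'\in\{\kappa_j,\kappa_{j+1}\}$, and let primes mark objects that belong to $\kappa'$. For each edge $e$, choose an endpoint $v$ and put $z_e=y(X'_v)$. For $\chi\in\{\psi,\bar\psi\}$, define $\partial_e\chi=\mathbb E\,\nabla_eH[\chi(y-z_e)]$, the expectation being over $z_e$. Then*

$$\|\partial\psi\|_{2,j}^2\lesssim\mathcal E(y),\qquad s_j\|\partial\bar\psi\|_{1,j}\lesssim L\,\mathcal E(y).$$

*Proof.* Write $\Phi=\Phi_\sigma$, $h=H\Phi(y)$, $h'=H'\Phi(y)$ and $\mathcal E=\mathcal E(y)$. By (3) and N1, both $h$ and $h'$ have Dirichlet energy $O(\mathcal E)$. By (8) and the Cauchy–Schwarz inequality, $|\nabla_eH[\psi(y-z)]|\le\|\nabla_eh\|$ for every real $z$. This proves the first bound.

For the second, put $d(s,t)=\|\Phi(s)-\Phi(t)\|^2$. Treating the cases $|\Delta y|\le\sigma$ and $|\Delta y|>\sigma$ separately, we obtain from the bound on $\bar\psi'$ that

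$$\sigma\,|\bar\psi(y_+-z)-\bar\psi(y_--z)|\lesssim\min\{|\Delta y|^2,\sigma|\Delta y|\}+d(y_-,z).$$

Define $B(\gamma)=\max_{v\in\gamma}\mathbb E\,d(y_-,y(X'_v))$. Then N3 gives

$$\sigma\|\partial\bar\psi\|_{1,j}\lesssim\int\ell(\gamma)\Big(\min\{|\Delta y|^2,\sigma|\Delta y|\}+B(\gamma)\Big)d\nu. \tag{9}$$

We claim that

$$\nu(B>\theta)\lesssim\mathcal E/\theta\qquad\text{for all }\theta>0. \tag{10}$$

Separating the mean and the variance, we have

$$\mathbb E\,d(y_-,y(X_v'))\le2\|\Phi(y_-)-h(v)\|^2+2\|h(v)-h'(v)\|^2+\big(\sigma^2-\|h'(v)\|^2\big).$$

We bound the maximum along $\gamma$ of each of the three terms.

(a) The function

$$M(v)=\mathbb E\,d(y_-,y(X_v))=\|\Phi(y_-)-h(v)\|^2+\big(\sigma^2-\|h(v)\|^2\big)$$

vanishes at the start of $\gamma$. After the first step it is a nonnegative bounded martingale along $\gamma$, with final value $d(y_-,y_+)$. Doob's inequality gives $\nu(\max_\gamma M>\theta)\lesssim\mathcal E/\theta$. This handles the first term.

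(b) The function $\|h-h'\|/\sqrt\theta$ vanishes on $\mathcal C$ and has energy $O(\mathcal E/\theta)$. By N2, the excursions that meet $\{\|h-h'\|^2>\theta\}$ have mass $O(\mathcal E/\theta)$.

(c) Apply (a) with $\kappa'$ in place of $\kappa$. It shows that the excursions that meet $\{\sigma^2-\|h'\|^2>\theta\}$ have $\nu'$-mass $O(\mathcal E/\theta)$. This set misses $\mathcal C$, and $\kappa\le2\kappa'$. By N2, their $\nu$-mass is at most twice as large.

This proves (10). By (6), $B\le n\mathcal E$, and $\nu$ has mass at most $e^L$. Integrating (10) from $e^{-L}\mathcal E$ to $n\mathcal E$ gives $\int B\,d\nu\lesssim L\mathcal E$. Together with (5), this shows that the excursions with $\ell\le K$ contribute $O(KL\mathcal E)$ to (9). By Lemma 1 and (6), the others contribute $O(n^2e^{-6L}\mathcal E)$. Since $\sigma=Ks_j$, the second bound follows. $\square$

**Theorem 5.** *Every function $y$ on $\mathcal C$ has an extension $x$ with $F(x)\preceq\mathcal E(y)$.*

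*Proof.* Let $x$ be the extension of least energy, and put $f=\varphi'(\nabla x)$. Then $\operatorname{div}f=0$ off $\mathcal C$, and

$$F(x)+\rho(f)=\langle f,\nabla x\rangle=\langle f,\nabla H_Jy\rangle .$$

Define $f_{\le j}=\operatorname{clip}(f,\kappa_js_j)$ for $0\le j<J$, with $f_{\le-1}=0$ and $f_{\le J}=f$. Put $f_j=f_{\le j}-f_{\le j-1}$. The clipping levels increase with $j$. By F3,

$$\sum_e\frac{f_{j,e}^2}{\kappa_{j,e}}+\sum_e\frac{(f-f_{\le j})_e^2}{\kappa_{j,e}}\lesssim\rho(f). \tag{11}$$

Summation by parts gives

$$F(x)+\rho(f)=\sum_{j=0}^J\langle f_j,\nabla H_jy\rangle-\sum_{j=0}^{J-1}\langle f_{\le j},\nabla(H_jy-H_{j+1}y)\rangle. \tag{12}$$

We show that each term on the right is $O\big(\sqrt{\rho(f)\mathcal E(y)}+L\mathcal E(y)\big)$.

In the first sum, the term $j=J$ is bounded by (11) and the Cauchy–Schwarz inequality. For $j<J$, Lemma 4 with $\kappa=\kappa'=\kappa_j$ applies to the splitting $\nabla H_jy=\partial\psi+\partial\bar\psi$. We use (11) for the first part and $|f_j|\le\kappa_js_j$ for the second.

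In the second sum, let $X_v$ and $X'_v$ come from independent walks for $\kappa_j$ and $\kappa_{j+1}$. Put

$$w_\chi(v)=\mathbb E\,\chi\big(y(X_v)-y(X'_v)\big).$$

Then $H_jy-H_{j+1}y=w_\psi+w_{\bar\psi}$, and both parts vanish on $\mathcal C$. To compute $\nabla_ew_\chi$, move the starting points of the two walks across $e$ one at a time. As $\chi$ is odd, this writes $\nabla w_\chi$ as a difference of two vectors of the form $\partial\chi$. By Lemma 4,

$$|\langle f_{\le j},\nabla w_{\bar\psi}\rangle|\le s_j\|\nabla w_{\bar\psi}\|_{1,j}\lesssim L\mathcal E(y).$$

Moreover $\langle f,\nabla w_\psi\rangle=0$, so Lemma 4 and (11) give

$$|\langle f_{\le j},\nabla w_\psi\rangle|=|\langle f-f_{\le j},\nabla w_\psi\rangle|\lesssim\sqrt{\rho(f)\mathcal E(y)}.$$

Thus (12) yields $F(x)+\rho(f)\lesssim L\sqrt{\rho(f)\mathcal E(y)}+L^2\mathcal E(y)$, and so $F(x)\lesssim L^2\mathcal E(y)$. $\square$

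### 3.4 The two-level step

Define the relaxed cost

$$\bar\rho(f)=K^2\rho(f/K).$$

By F1, $\bar\rho\le\rho$. The next lemma turns coarse values into a flow on the original graph.

**Lemma 6.** *Given $y$ on $\mathcal C$, we can find, with $O(L^2)$ linear systems and with probability $1-e^{-L}$, a flow $f$ such that $\operatorname{div}f=0$ off $\mathcal C$ and*

$$\langle\operatorname{div}f,y\rangle\gtrsim\mathcal E(y),\qquad G^*(\operatorname{div}f)\lesssim G(y),\qquad\bar\rho(f)\lesssim\mathcal E(y).$$

*Proof.* Let $j<J$ and $\sigma=\sigma_j$, and let $\xi$ be real. Put $h=H_je^{i\xi y/\sigma}$ and

$$f_e=\sigma\kappa_{j,e}\operatorname{Im}\big(\overline{h(u)}\,h(v)\big),\qquad e=(u,v).$$

Then

$$\operatorname{div}f(v)=\sigma\operatorname{Im}\Big(h(v)\sum_{u\sim v}\kappa_{j,uv}\,\overline{(h(u)-h(v))}\Big),$$

which vanishes off $\mathcal C$. By N1 and invariance under reversal, for every $z$ on $\mathcal C$,

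$$\langle\operatorname{div}f,z\rangle=\frac\sigma2\int\sin(\xi\Delta y/\sigma)\,\Delta z\,d\nu_j. \tag{13}$$

We have $\sigma|\sin(\xi\Delta y/\sigma)|\le(1+|\xi|)\min\{|\Delta y|,\sigma\}$. Split the integral according to whether $|\Delta z|\le\sigma$. Then (5) gives

$$|\langle\operatorname{div}f,z\rangle|\lesssim(1+|\xi|)\big(\mathcal E(y)+\mathcal E(z)\big). \tag{14}$$

Suppose $|\xi|=O(1)$. By (14) and (7), $G^*(c\operatorname{div}f)\le G(y)$ for a constant $c>0$, and F1 gives the second assertion. Also $|f_e|\le\sigma\kappa_{j,e}\min\{1,|\nabla_eh|\}$. So $|f_e|/K\le\kappa_{j,e}s_j$, and F3 gives

$$\bar\rho(f)\lesssim\sigma^2\|\nabla h\|_{2,j}^2\lesssim\mathcal E(y).$$

For $j=J$ we take $f=\kappa_J\nabla H_Jy$ instead. The same two assertions hold by N1 and F3, and $\langle\operatorname{div}f,y\rangle=\mathcal E_J(y)/2$.

It remains to obtain the first assertion when $\mathcal E(y)=\mathcal E_j(y)$ for some $j<J$. By (5), $\sigma^2\nu_j(|\Delta y|>M\sigma)\lesssim\mathcal E(y)/M$. For a large constant $M$, the excursions with $|\Delta y|\le M\sigma$ therefore carry half of $\mathcal E_j(y)$. Let $Y(\xi)=\langle\operatorname{div}f,y\rangle$. For Gaussian $\xi$, (8) and (13) give

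$$\mathbb E[\xi Y(\xi)]=\frac12\int|\Delta y|^2e^{-|\Delta y|^2/(2\sigma^2)}d\nu_j\gtrsim\mathcal E(y).$$

By (14), $|Y(\xi)|\lesssim(1+|\xi|)\mathcal E(y)$. Hence there is a constant $M'$ such that, with probability bounded below, $|\xi|\le M'$ and $|Y(\xi)|\gtrsim\mathcal E(y)$.

We draw $O(L)$ values of $\xi$, discard those with $|\xi|>M'$, and try every $j$ and both signs of $f$. We keep the flow with the largest $\langle\operatorname{div}f,y\rangle$. $\square$

By a *coarse problem* we mean the maximization of $\langle d,y\rangle-G(y)$ for a demand $d$ on $\mathcal C$.

**Lemma 7.** *Given a demand $b$, we can find $x$ and $f$ such that*

$$\operatorname{div}f=b,\qquad\bar\rho(f)\preceq\operatorname{val}(x),$$

*using $K^{O(1)}$ linear systems and $O(L^5)$ coarse problems.*

*Proof.* Take $x^0$ and $f^0$ from Lemma 3(ii). The demand $d^0=b-\operatorname{div}f^0$ is supported on $\mathcal C$. If it is zero, which is the case when $|\mathcal C|=1$, we are done. Otherwise put $\Gamma_0=F_0^*(b)$ and $\Gamma_1=G^*(d^0)$.

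We first construct the flow. Let $d$ be the part of the demand that is still to be routed, so that initially $d=d^0$. Let $y$ solve its coarse problem, and let $f'$ be the flow that Lemma 6 gives for $y$. Let $g$ and $g'$ be the optimal flows in the coarse graph for $d$ and $\operatorname{div}f'$. Both have cost $O(G^*(d))$, because $G(y)\asymp G^*(d)$.

The gradient of the coarse flow cost at $g$ is $\nabla y$. On each coarse edge, F1 gives $\rho''(|g|+|g'|)g'^2\lesssim\rho(g)+\rho(g')$. Expanding the cost of $g-\eta g'$, we get for $0<\eta\le1$

$$G^*(d-\eta\operatorname{div}f')\le G^*(d)-\eta\langle\operatorname{div}f',y\rangle+O(\eta^2)\,G^*(d).$$

By (7), $\langle\operatorname{div}f',y\rangle\gtrsim G^*(d)/L^2$. We take $\eta$ to be a small constant times $L^{-2}$, add $\eta f'$ to the flow, and update $d$. This removes a fraction $\gtrsim L^{-4}$ of $G^*(d)$.

After $O(L^5)$ steps, the remaining demand can be routed along a spanning tree at cost at most $\Gamma_1$. The total flow $f$ has divergence $b$. It is a sum of $O(L^5)$ flows, each of relaxed cost $\preceq\Gamma_0+\Gamma_1$. Hence $\bar\rho(f)\preceq\Gamma_0+\Gamma_1$.

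We now construct $x$. Let $y$ solve the coarse problem for $d^0$, and extend it to $x^1$ by Lemma 3(i). By Theorem 5 and (7), $F(x^1)\preceq\Gamma_1$. Since $b=\operatorname{div}f^0+d^0$, Young's inequality gives, for $0<\eta\le1$,

$$\operatorname{val}(\eta x^1)\ge\eta\langle d^0,y\rangle-\rho(f^0)-2\eta^\alpha F(x^1).$$

Here $\langle d^0,y\rangle\ge\Gamma_1$. For a suitable $\eta=L^{-O(1)}$, the right side is at least $L^{-O(1)}\Gamma_1-L^{O(1)}\Gamma_0$. Also $\operatorname{val}(x^0)\ge\Gamma_0/2$. So the better of $x^0$ and $\eta x^1$ satisfies $\Gamma_0+\Gamma_1\preceq\operatorname{val}(x)$. $\square$

### 3.5 Choosing the offsets

The true cost of the flow in Lemma 7 can exceed its relaxed cost by a factor $K^{q-2}$. We remove this loss by averaging.

**Lemma 8.** *With $N=\lceil K^{2-\alpha}\rceil$ applications of Lemma 7, we can find $x$ such that $F^*(b)\preceq\operatorname{val}(x)$.*

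*Proof.* We keep an edge vector $u\ge0$, initially zero, and write $\Psi=\rho(u)$. In each round we choose the offsets

$$S_e=(\varphi_e')^{-1}(u_e). \tag{15}$$

We apply Lemma 7 to the potentials $\varphi_e^{S_e}$, with a fresh set $\mathcal C$, and obtain $x$ and $f$. We then replace $u$ by $u+|f|/N$. Let $M=L^{O(1)}$ be chosen below. Let $V$ be the largest value of $\operatorname{val}$ among zero and the $N$ functions $x/M$. We show that $F^*(b)\preceq V$.

Mark the quantities for the offset potentials by a superscript $S$. Since $\varphi(t)\lesssim\varphi^S(t)+\varphi(S)$, we have $F(x)\lesssim F^S(x)+\Psi$. Also

$$MV\ge\langle b,x\rangle-M^{1-\alpha}F(x).$$

For large $M$ it follows that $\operatorname{val}^S(x)\le MV+O(M^{1-\alpha})\Psi$. We choose $M$ so that the last coefficient absorbs the factor $L^{O(1)}$ in Lemma 7. Then

$$\bar\rho^S(f)\le L^{O(1)}V+\Psi .$$

Write $r_e=\rho_e''$. For $a\ge0$ we have $(\rho_e^S)''(a)\ge\max\{r_e(u_e),r_e(a)\}$. By F1,

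$$R:=\sum_er_e(u_e+|f_e|/K)\,f_e^2\lesssim\bar\rho^S(f).$$

By Taylor's formula, the increase of $\Psi$ in this round is at most

$$\frac1N\sum_er_e(u_e)\,u_e|f_e|+\frac1{N^2}\sum_er_e(u_e+|f_e|/N)\,f_e^2 .$$

The first sum is $O(\Psi+R)$. By F1, the second sum is $O((K/N)^{q-2}R)$. Since $(q-2)/(q-1)=2-\alpha$, we have $(K/N)^{q-2}\le N$. So each round increases $\Psi$ by $O(\Psi+L^{O(1)}V)/N$. After $N$ rounds, $\Psi\preceq V$.

The average of the $N$ flows has divergence $b$, and its absolute value is at most $u$. Hence $F^*(b)\le\Psi\preceq V$. $\square$

For $\varphi(t)=|t|^\alpha$, formula (15) reads $S_e=(u_e/\alpha)^{1/(\alpha-1)}$. This has the form of the initial offset in [6, Lemma 1], with the accumulated flux in place of the scalar residual.

Finally, consider the general problem of minimizing

$$\mathcal F(x)=\sum_e\varphi_e(\nabla_ex+a_e)-\langle b,x\rangle, \tag{16}$$

with admissible potentials, real shifts $a_e$ and a demand $b$.

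**Lemma 9.** *One application of Lemma 8 multiplies $\mathcal F(x)-\min\mathcal F$ by at most $1-L^{-O(1)}$.*

*Proof.* Put $g=\nabla x+a$ and $b'=b-\operatorname{div}\varphi'(g)$. Then

$$\mathcal F(x)-\mathcal F(x+w)=\langle b',w\rangle-\sum_eD_e(g_e;\nabla_ew).$$

By F2, the sum is comparable to $F^{|g|}(w)$. By F1, therefore, $\mathcal F(x)-\min\mathcal F\lesssim(F^{|g|})^*(b')$. For a small constant $c>0$, the step $cw$ gains at least $c(\langle b',w\rangle-F^{|g|}(w))$. Take $w$ from Lemma 8, applied to $F^{|g|}$ and $b'$. $\square$

A coarse problem is itself of the form (16). The pieces thus combine into the following recursion.

**Algorithm A (Multilevel Solver for (16))**

Start from $x=0$, and repeat Steps 1–3 a total of $L^{O(1)}$ times.

1. *(Residual):* Form the potentials $\varphi_e^{|g_e|}$ and the demand $b'$ of Lemma 9. Set $u=0$.

2. *(Offsets):* For these potentials and this demand, do the following $\lceil K^{2-\alpha}\rceil$ times.

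   (a) Apply the offsets (15), draw $\mathcal C$, and build $G$.

   (b) Compute the function and the flow $f$ of Lemma 7, solving the coarse problems by Algorithm A.

   (c) Record the function divided by $M$, and add $|f|/N$ to $u$.

3. *(Update):* Add $cw$ to $x$, where $w$ is the best among zero and the recorded functions.

The recursion stops when $n\le K/2$, since there is then no coarse problem.

## 4 Complexity Results

We count as one operation an arithmetic operation or comparison of real numbers, an evaluation of a power, sine or cosine, or the drawing of a uniform or Gaussian number.

**Theorem 10.** *Fix $\alpha\in(1,2)$. For every instance of (1) and every $\varepsilon\in(0,1/2)$, we can compute, with probability at least $1-\varepsilon/m$, an image $x$ with $\|x-\hat x\|_\infty\le\varepsilon$ in*

$$O\big(m\log^c(2mW/\varepsilon)\big)$$

*operations. The exponent $c$ and the implied constant depend only on $\alpha$.*

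*Proof. Reduction to (16).* Replace the potential on $e$ by the one with

$$k_e(s)=w_e\alpha_e(\alpha_e-1)\operatorname{median}(s_0,s,1)^{\alpha_e-2},\qquad s_0=2^{-J}.$$

Truncation to $[0,1]$ does not increase either functional, so both minimizers take values in $[0,1]$. On $[-1,1]$, the derivatives of the old and new potentials differ by at most $2Ws_0^{\alpha-1}$. Also $k_e\ge\alpha(\alpha-1)$. Test the two optimality conditions with the difference of the minimizers. This shows that they differ by $O(mWs_0^{\alpha-1})$ in the maximum norm, which is at most $\varepsilon/2$ for some $J=O(\log(2mW/\varepsilon))$.

Merge the clean vertices into one vertex with value zero, move their values into the shifts $a_e$, delete loops, and divide by $\alpha(\alpha-1)$. This gives a problem (16) with $b=0$ and $U=O(2^JW)$. Its initial error is $O(mW)$. By strong convexity, it suffices to reduce this error by a factor $(2mW/\varepsilon)^{O(1)}$.

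*Choice of $L$.* Each level of the recursion keeps $J$ and increases $\log U$ by $O(J+\log m)$. We show below that each level at least halves the number of edges, so there are $O(\log 2m)$ levels. Thus a single value

$$L=c_0\log^2(2mW/\varepsilon)$$

satisfies the requirements of §2.1 at every level, if $c_0$ is large. By Lemma 9, $L^{O(1)}$ iterations of Algorithm A reduce the error by a factor $e^{c_1L}$, for any fixed constant $c_1$.

*Cost.* Apart from its coarse problems, a call with $m'$ edges takes $m'K^{O(1)}$ operations, by S1 and S2. It creates $L^{O(1)}K^{2-\alpha}$ coarse problems, each with $O(m'L^3/K)$ edges. Their total number of edges is therefore at most

$$m'L^{c_2}K^{1-\alpha},$$

where $c_2$ does not depend on $K$. Choose an even $K=L^{O(1)}$ with $K\ge L^2$ and $K^{\alpha-1}\ge2L^{c_2}$. Then the total number of edges is halved from each level to the next. All calls together have at most $2m$ edges, and the total cost is $mL^{O(1)}$.

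*Inexact solutions.* All second derivatives lie between $e^{-O(L)}$ and $e^{O(L)}$. Hence $F$, $G$, $\rho$, the conjugate functionals, and the remainders of their linearizations all lie within factors $e^{O(L)}$ of squared Euclidean norms, taken modulo constants where appropriate. Their gradients have Lipschitz constant $e^{O(L)}$. Exact solutions were used in three places.

- In Lemma 2, each $w_j$ comes from two linear systems and a 1-Lipschitz map. A relative error $\delta$ changes the resulting value by at most $\delta e^{O(L)}F_0^*(b)$.
- In Lemma 6, each flow comes from one harmonic extension, whose error is measured relative to its energy. The error in $f$ is at most $\delta e^{O(L)}(\max y-\min y)$, and we move any divergence off $\mathcal C$ to $\mathcal C$ along a spanning tree. By (6), the three quantities in that lemma change by at most $\delta e^{O(L)}\mathcal E(y)$.
- In Lemma 7, a relative error $\delta$ in the coarse maximizer changes $G(y)$, $\langle d,y\rangle$ and $\langle\operatorname{div}f',y\rangle$ by at most $\delta e^{O(L)}G^*(d)$.

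For $\delta=e^{-c_3L}$ with a large constant $c_3$, these changes affect only the constant factors in the lemmas. This accuracy is supplied by S1 and, for large $c_1$, by the recursive calls. The residuals are recomputed from the actual iterates, so the errors do not accumulate, and the same $c_1$ serves at every level.

*Probability.* There are $mL^{O(1)}$ randomized steps. Each uses fresh randomness, drawn after its input is fixed, and fails with probability $O(e^{-L})$. For large $c_0$, the total probability of failure is at most $\varepsilon/m$. $\square$

**Corollary 11.** *Fix $q>2$. Given a connected undirected graph, weights $r_e\in[1,W]$, a demand $b$ and $\varepsilon\in(0,1/2)$, we can find a flow $f$ with $\operatorname{div}f=b$ for which $\sum_er_e|f_e|^q$ is at most $1+\varepsilon$ times the minimum. The cost and the probability of success are as in Theorem 10, with $\alpha=q/(q-1)$.*

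*Proof.* Scale $b$ so that $\sum_v|b_v|=1$. The minimum is then at least $(2m)^{-q}$. The conjugate of $r_e|f|^q$ is a multiple of $|t|^\alpha$. Freeze its second derivative below $s_0$ and above $s_J$. Here $s_J=(2W)^{O(1)}$ is chosen so that both the old and the new first derivative exceed 2 at $s_J$. On $[-2,2]$, the flow cost on each edge then changes by $O(s_Js_0^{\alpha-1})$. This is negligible for some $J=O(\log(2mW/\varepsilon))$.

Both optimal flows follow a gradient. They are therefore acyclic, and so bounded by 1. Solve the modified problem by Algorithm A, form $\varphi'(\nabla x)$, and correct its divergence along a spanning tree. The result is within $e^{-L}$ of the optimal flow of the modified problem, which suffices. $\square$

## 5 Conclusions

For every fixed $\alpha\in(1,2)$, we have shown that the edge-preserving functional (1) can be minimized on any connected graph at the cost of the linear problem, up to logarithmic factors. Beyond the bounds in (1), nothing is assumed about the image, the noise level or the positions of the clean pixels.

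The result is a bound on worst-case complexity. The power of the logarithm is large and tends to infinity as $\alpha\to1$, and we have not tested the algorithm numerically. The proof needs every potential to grow with an exponent greater than one. It therefore does not apply to total variation or to the $\ell_1$ data-fitting term, and we do not know whether it can be extended to them.
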